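# The Price of a Missing Tape in Real-Time Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-time agent must act after every step of its computation, so its abilities are limited by its numbers of tapes, states and tape symbols. We determine nearly tight rates at which these resources can be exchanged. Every multitape agent can be imitated for $n$ cycles by a three-tape agent with polynomially many states and symbols. With two tapes, the number needed in the worst case is $\exp((\log n)^{2+o(1)})$, and no fixed number of tapes brings it below $\exp((\log n)^{1-o(1)})$. In terms of clock speed, on-line simulation of multitape Turing machines needs a worst-case delay of $(\log n)^{2-o(1)}$ on two tapes, while a delay of $(\log n)^{1+o(1)}$ is achievable on three. Thus the Hennie–Stearns simulation cannot be de-amortized on two tapes. A third tape, which is known to give no asymptotic gain in the total time of general on-line simulation, gives a nearly quadratic gain when the environment does not wait.

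**Keywords:** real-time intelligence, reinforcement learning, tape reduction, worst-case delay, lower bounds

## 1. Introduction

The universal intelligence of Legg and Hutter (2007) scores a reinforcement learning agent by the reward it collects across computable environments, and lets it deliberate for as long as it likes. Gavane (2013) removed this allowance. In his model the agent is a multitape Turing machine, and the environment advances by one cycle whenever the machine takes one step. Hardware then matters. Gavane identifies three sources of parallelism in an agent, namely its tapes, its states and its tape symbols, and argues that they govern how intelligent it can be.

He proves two results about these resources. Using a theorem of Aanderaa (1974), he gives an environment in which a $k$-tape agent is optimal and no agent with $k-1$ tapes is. He also shows that optimal behavior over $n$ cycles can be stored in exponentially many states, with no tape at all. Over a finite horizon, then, a missing tape can always be paid for. A designer needs to know the price, and neither result gives it.

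The corresponding question about *total* running time has a long history. Hennie and Stearns (1966) simulated $n$ steps of any multitape machine in $O(n\log n)$ steps on two tapes. Paul (1982) proved a lower bound of $\Omega(n\log^{1/(k+1)}n)$ for on-line simulation of $k+1$ tapes by $k$ tapes (see also Paturi et al., 1990). Recently, Okechukwu (2026) showed that the optimal total time is $\Theta(n\log n/\log\log n)$ for every $k\ge2$. By this measure, two tapes are as good as any larger fixed number. However, these simulations pause from time to time to rearrange long stretches of tape. A real-time agent that did so would lose the perceptions that arrive during the pause.

Here we answer the question for agents that cannot pause. The *width* of an agent is the number of bits in a state and a tape symbol together. A clock that is $s$ times faster can be replaced by width $O(s)$. We prove the following bounds on the width needed to imitate a given agent for $n$ cycles.

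| Tapes of the imitator | Sufficient for every agent | Necessary for some agent |
|---|---|---|
| $2$ | $O(\log^2 n)$ | $\Omega(\log^2 n/(\log\log n)^3)$ |
| any fixed $k\ge3$ | $O(\log n)$ | $\Omega(\log n/\log\log n)$ |

So three is exactly the number of tapes with which agents of polynomial size can imitate all others. The three tapes need only be used as stacks. The main result is the lower bound for two tapes, which is nearly the square of the optimal amortized cost. Its cause is that a two-tape agent must copy its data at many time scales, and that each copy occupies both heads and so forces more copying at all smaller scales.

Several ingredients come from earlier work. Overlap, and stacks that run at different rates, are due to Aanderaa (1974); the encoding form of his argument is due to Paul, Seiferas, and Simon (1981). Summing information transfer over a tree of time intervals is familiar from Pătraşcu and Demaine (2006). Perturbing the pop rates at every scale, and the counting in Lemma 9, follow Okechukwu (2026), and the last entry of the table adapts his bound to growing alphabets. Jiang, Seiferas, and Vitányi (1997) used the conflict between copying data and keeping it accessible to prove a qualitative separation for two tapes. Our simulations use geometric levels of storage, as do Hennie and Stearns (1966) and Pippenger and Fischer (1979), and carry the small levels along with a head, as do Seiferas and Vitányi (1988). The new elements are the two opposing bounds on the joint motion of the heads (Lemmas 10 and 11) and the pause-free schedules (Theorems 14 and 15).

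Section 2 defines agents and their width, and Section 3 describes the hard task. Sections 4 and 5 prove the lower and upper bounds. Section 6 draws the consequences for value and clock speed, and Section 7 lists what remains open.

## 2. Real-Time Agents

Let $\mathcal P$ and $\mathcal A$ be finite sets of perceptions and actions. A perception consists of an observation and a reward in $[0,1]$. We use the agents of Gavane (2013), with the interface maps absorbed into the transition function. Logarithms are to base 2.

**Definition 1 (Agent)** *A $k$-tape agent has a finite state set $S$, a finite tape alphabet $W$ with $|W|\ge2$, and $k$ initially blank two-way infinite tapes with one head each. In each cycle it applies, once, a transition function*
$$S\times\mathcal P\times W^k\to S\times W^k\times\{-1,0,1\}^k\times\mathcal A.$$
*Time $t$ is the moment after the $t$th cycle.*

**Definition 2 (Size and Width)** *The size of an agent is $|S||W|$, and its width is $\lceil\log(|S||W|)\rceil$. An agent imitates $M$ for $n$ cycles if it takes the same actions as $M$ on every sequence of $n$ perceptions. The least width of a $k$-tape agent that does so is denoted by $w_k(M,n)$.*

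For fixed $k$, the size is polynomially related to the length of the transition table.

**Definition 3 (Value and Intelligence)** *For a discount function $\gamma\geq 0$ with $\sum_t\gamma(t)\le1$, the value of an agent $T$ in an environment $\nu$ is $V_T^\nu:=\sum_t\gamma(t)\,\mathbb E[r_t]$, where $r_t$ is the $t$th reward. If $\nu$ is a semimeasure, its missing probability ends the interaction with no further reward. The real-time intelligence $\mathcal I(T)$ is the sum of these values over the lower semicomputable environments, weighted by algorithmic probability. The weights sum to at most 1.*

An ordinary on-line Turing machine has *delay* $d(n)$ if it spends at most $d(n)$ steps on each of its first $n$ perceptions. The following form of linear speed-up (Hartmanis and Stearns, 1965) converts delay into width.

**Lemma 4** *Consider a $k$-tape device with a fixed alphabet and $Q$ control states. Suppose that in each cycle it reads, writes and moves only within distance $s\geq1$ of the head positions at the start of that cycle. Then some $k$-tape agent of width $O(s+\log Q)$ behaves identically.*

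**Proof** Divide each tape into chunks of $2s$ cells. The agent stores in its state the chunk containing the simulated head, and the position of the head in it. Its tape holds the other chunks in order, one per cell, without a gap. It scans the left neighbor of the stored chunk if the simulated head is in the left half, and the right neighbor otherwise.

These two chunks contain everything needed for one cycle. Afterwards the agent stores the one that contains the simulated head and writes the other. The two neighbors of the stored chunk are now in the scanned cell and an adjacent cell, so at most one shift restores the invariant. ■

## 3. Stack Environments

The hard task is to operate a few stacks on command.

**Definition 5 (Stack Agent)** *The agent $M_h$ maintains $h$ binary stacks, initially filled with zeros. Each observation gives, for every stack, one of the commands push 0, push 1, pop and idle. The correct action lists the popped bits, with 0 for each stack that is not popped. Any other action is an error.*

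One tape per stack suffices. A bit that has just been pushed is held in the state, and is written when the next push occurs.

The commands come in random episodes. Several *fast* stacks are popped at rates that fluctuate slightly at many time scales. Meanwhile, a *slow* stack receives fresh bits, which may be demanded at any moment.

**Definition 6 (Episode)** *For integers $h\ge3$ and $D\ge2$, put*
$$m:=D^{4h},\qquad b:=4Dm,\qquad N:=b^{2D+1}.$$
*An episode of order $D$ uses $h$ fast stacks and one slow stack, and has three phases. All random choices are uniform and independent, and stacks that are not mentioned are idle.*

1. *Loading. In $N$ cycles, $N$ random bits are pushed on each fast stack. These $hN$ bits form $X$.*

2. *Main phase. This has $N$ cycles, and time is counted from its start. An interval of level $j$ is a time interval $[ub^j,(u+1)b^j]\subseteq[0,N]$ with $u$ an integer. For $j\geq1$ it has $b$ children of level $j-1$. Each interval $P$ of level $D+2,\dots,2D+1$ receives a random label $a(P)\in\{0,\dots,m-1\}^h$. The labels form $\Theta$. The rate of fast stack $i$ in cycle $t$ is*
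$$\pi_i(t):=\frac12+\frac1{2Dm}\sum_{P\supseteq[t-1,t]}a_i(P)\ \in\ [\tfrac12,1),$$
*where the sum is over labelled intervals. The stack is popped whenever $\lfloor\sum_{s\le t}\pi_i(s)\rfloor$ increases. In each cycle divisible by $D$, a random bit is pushed on the slow stack. These bits form $Z$.*

3. *Probe. The main phase is cut off at a random time $t\in\{1,\dots,N\}$, and the slow stack is then popped in $\lfloor t/D\rfloor$ consecutive cycles.*

An episode has at most $3N$ cycles, and $\log N=\Theta(D\log D)$. Until Section 6, the reward in an episode is always 1.

We call $(X,\Theta,Z)$ the *outcome*. For a given agent and starting configuration, an outcome is *flawless* if the agent makes no error for any of the $N$ cutoff times. The next definition refers to the run in which the main phase lasts all $N$ cycles.

**Definition 7 (Overlap and Joint Motion)** *For a time interval $I$, the range $R_e(I)$ is the real interval spanned by the positions of head $e$ at the times in $I$. Its length is $|R_e(I)|$. The overlap of an interval $P$ of positive level is*
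$$\operatorname{ov}(P):=\sum_e\Big(\sum_{I\text{ child of }P}|R_e(I)|-|R_e(P)|\Big).$$
*For a two-tape agent, the joint motion in $I$ is $J(I):=\min\{|R_1(I)|,|R_2(I)|\}$. The sum of $J(I)$ over all intervals of level $j$ is denoted by $J_j$.*

Overlaps are nonnegative, and their sum telescopes. Since a head moves at most one cell per cycle, a $k$-tape agent satisfies
$$\sum_P\operatorname{ov}(P)\le kN.\tag{1}$$

## 4. Lower Bounds

**Theorem 8** *There is a constant $\delta>0$ such that the following holds for all large $D$. A two-tape agent of width at most $\delta D^2/\log D$, started in any configuration, errs with probability at least $1/(DN)$ in an episode of order $D$ with three fast stacks. Consequently,*
$$w_2(M_4,n)=\Omega\!\left(\frac{\log^2n}{(\log\log n)^3}\right).$$

The proof compares two bounds on joint motion. Information passes between the tapes in bulk only when both heads move. The fast stacks require such a transfer at $D$ large scales, so an agent of width $w$ has joint motion about $DN/w$ at *each* small scale, up to a factor $\log D$. On the other hand, when both heads move, the recent bits of the slow stack must be brought along, and this produces overlap. By (1), the joint motion *summed* over $D$ small scales is $O(N)$. Hence $w$ is nearly $D^2$ or more.

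In the next three lemmas, we fix an agent with $k=h-1$ tapes and width $w\le D^2$, and a starting configuration. We assume that its error probability is below $1/(DN)$. The outcome is then flawless with probability at least $1-1/D$. Implicit constants depend only on $h$, and $D$ is large in terms of $h$. Head positions are measured from those at the start of the episode, so they take $O(\log N)$ bits.

A child $I$ of a labelled interval $P$ is *late* if it lies in the second half of $P$. Write $\ell$ for its length, and $I^-$ for the part of $P$ before it. The *view* of $I$ consists of the head positions at the start of $I$, together with the contents *at the start of $P$* of the cells within distance $2\ell$ of those positions. A *hint* for $I$ is a binary string, depending on the outcome, such that the agent's actions during $I$ are a function of the hint, the view, $\Theta$ and $Z$.

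**Lemma 9** *Every hint for a late child of length $\ell$ has expected length at least $\ell/32$. Hence hints for all the late children have expected total length at least $DN/64$.*

**Proof** Let $I$ be a late child of $P$. Fix $Z$ and all labels except $a:=a(P)$. The configuration at the start of $P$ depends on $X$ but not on $a$.

At least $\ell/2$ bits of each fast stack are popped during $I$. Let $Y_{i,a_i}$ be the first $\ell/2$ of those from stack $i$. Raising $a_i$ by one raises the sum of its rates before $I$ by at least $(b\ell/2)/(2Dm)=\ell$. So the words $Y_{i,0},\dots,Y_{i,m-1}$ occupy fixed, disjoint positions in $X$.

Call $(X,a)$ *good* if the agent is correct throughout $I$ and the hint has at most $\ell/8$ bits. Call $X$ *rich* if $(X,a)$ is good for at least a quarter of all $a$. We show that a rich $X$ can be compressed.

Group its good labels by the head positions at the start of $I$, rounded down to multiples of $\ell$. There are at most $(3b)^k$ groups. With $q:=D^3$, some group therefore contains at least
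$$\frac{m^h}{4(3b)^{h-1}}=\frac{m}{4(12D)^{h-1}}\ge q^h$$
labels. Some coordinate $i$ takes at least $q$ values in this group. Choose $q$ of its labels with distinct $i$th coordinates.

The cells in their views lie in a common window of $5\ell$ cells on each tape. Describe $X$ by giving:

- the index $i$, and the locations and contents of these windows at the start of $P$;
- each chosen label, with its exact head positions and its hint;
- the bits of $X$ outside the $q$ corresponding words $Y_{i,a_i}$.

The first two items determine the actions during $I$ for each chosen label, and hence determine the omitted words. The description has length at most
$$5kw\ell+q\big(\ell/8+O(\log N)\big)+hN-q\ell/2\le hN-3.$$
Thus at most a quarter of all $X$ are rich, and $(X,a)$ is good with probability at most $1/2$.

Now average over the choices that were fixed. The outcome is flawless with probability at least $3/4$, so the hint is longer than $\ell/8$ with probability at least $1/4$. This proves the first claim. The late children have total length $DN/2$, which gives the second. ■

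**Lemma 10** *If $k=2$, then for every $j\in\{1,\dots,D\}$,*
$$DN\le O(\log D)\,\big(N+w\,\mathbb E[J_j]\big).$$

We build hints whose total length is governed by the joint motion. The difficulty is that one transfer between the tapes might be useful at many scales. A choice among three ways of describing each block of tape limits this reuse to a factor $O(\log D)$.

**Proof** Call the intervals of level $j$ *slots*, and let $\tau:=b^j$ be their length. Note that $w+\log N=O(\tau)$. Divide the tapes into *blocks* of $D^2\tau$ cells. A slot *touches* a block if a head is in that block at some time in the slot. A slot touches at most four blocks, and it is *clean* if it touches only one on each tape.

If the block boundaries have a uniformly random offset, a given slot is unclean with probability at most $2/D^2$. Fix an offset for which the expected number of unclean slots is at most $2N/(D^2\tau)$. Give a slot $E$ the *mass* $\tau+wJ(E)$ if it is clean, and $\tau+w\tau$ otherwise. The expected total mass is at most
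$$3N+w\,\mathbb E[J_j].\tag{2}$$

The *record* of a slot gives its starting time, the state and head positions at both ends, the two ranges, and the actions taken. It also gives the initial and final contents of the shorter range, or of both ranges if the slot is unclean. Its length is at most a constant times the mass. Given the commands, records have the following property.

$(*)$ *The record of a slot and the initial content of any one block determine the final content of that block.*

This is immediate if the block is untouched or lies on a recorded tape. Otherwise the slot is clean, one head stays in the given block, and the other stays in the recorded range. The slot can then be simulated.

For a block $p$, let $\omega_p(I)$ be the total mass of the slots in $I$ that touch $p$. Put $\Lambda:=D^4\tau$, which bounds the number of bits in a block. The hint for a late child $I$ contains the state at the start of $I$. For each block $p$ touched in both $I^-$ and $I$, it also names $p$ and supplies one of:

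- (a) the records of the slots in $I^-$ that touch $p$;
- (b) the records of the slots in $I$ that touch $p$;
- (c) the content of $p$ at the start of $I$.

Choosing the cheapest option gives a hint of length
$$O\Big(w+\sum_p\min\{\omega_p(I^-),\,\omega_p(I),\,\Lambda\}\Big).\tag{3}$$

To check that this is a hint, note that $\Theta$ and $Z$ determine the commands. Every block touched in $I$ lies in the view, because $D^2\tau\le b^{D+1}\le\ell$. Unless such a block has type (b), we can find its content at the start of $I$: it is unchanged from the view, or follows from the view by $(*)$, or is supplied.

Now process the slots of $I$ in order. If the record of a slot is supplied, read off its actions, final state and head positions, and update the known blocks by $(*)$. If it is not supplied, the slot touches no block of type (b), and we simulate it directly. This recovers all the actions during $I$.

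It remains to sum (3). Assemble the main phase from its slots by binary merges, joining the children of each interval from left to right. Each pair $(I^-,I)$ is one of these merges. Fix $p$, measure mass by $\omega_p$, and write $\omega:=\omega_p([0,N])$.

At most $\omega/\Lambda$ merges have mass at least $\Lambda$ on both sides, since the minimal groups of mass at least $\Lambda$ are disjoint. These merges contribute at most $\omega$. In any other merge, charge each slot that touches $p$ on the lighter side its own mass. Whenever a slot is charged, its group has mass in $[\tau,\Lambda)$, and the merge at least doubles that mass. So no slot is charged more than $1+\log(\Lambda/\tau)$ times. Therefore
$$\sum_{I\text{ late}}\min\{\omega_p(I^-),\omega_p(I),\Lambda\}\le(2+4\log D)\,\omega.$$

Summing over $p$ counts each slot at most four times. The terms $O(w)$ in (3) add up to $O(N)$. Thus the expected total length of the hints is $O(\log D)$ times (2), and Lemma 9 completes the proof. ■

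**Lemma 11** *If $k=2$, then $\sum_{j=1}^D\mathbb E[J_j]\le23N$.*

**Proof** Let $P$ have level $j+1$, where $1\le j\le D$. Let $\tau:=b^j$, $L:=b\tau$ and $r:=L/D$. Write $t_0<\dots<t_b$ for the endpoints of the children of $P$, and $x_e(t)$ for the position of head $e$ at time $t$. The interval
$$K_e(u):=R_e([t_0,t_u])\cap R_e([t_u,t_b])$$
contains $x_e(t_u)$. Call $u$ *narrow* if $|K_e(u)|\le\tau$ on both tapes. Let $u^*$ be the first narrow index with $u^*\ge b/D$. It exists because $b$ is narrow. Say that the heads *escape* if, at some time $t_u$ with $u^*<u\leq b$, both are farther than $r+\tau$ from their positions at $t_{u^*}$.

We first show that escape is unlikely. Let $Z_P$ be the $L/D^2$ bits pushed on the slow stack during the first $r$ cycles of $P$, and fix the rest of the outcome. This fixes the configuration at $t_0$ and all main-phase commands after $t_{b/D}$.

Suppose that the outcome is flawless and the heads escape at $t_u$. Specify $u^*$ and $u$, the state and head positions at $t_{u^*}$, and the contents at that time of the cells within distance $\tau$ of the heads. This takes $O(D^2\tau)$ bits. Overwrite the configuration at $t_0$ with these data. The result can differ from the true configuration at $t_{u^*}$ only in cells of $R_e([t_0,t_{u^*}])$ that are farther than $\tau$ from $x_e(t_{u^*})$.

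By narrowness, none of those cells is scanned between $t_{u^*}$ and $t_u$. Narrowness also implies that $R_e([t_0,t_{u^*}])$ extends at most $\tau$ from $x_e(t_{u^*})$ in the direction of $x_e(t_u)$. Hence each head at time $t_u$ is farther than $r$ from all the possibly incorrect cells.

We can therefore simulate the agent up to $t_u$, and then through the first $r$ cycles of a probe launched at $t_u$ (or the whole probe, if it is shorter). At most $r$ slow bits are pushed during $P$, so these cycles reveal $Z_P$. But $Z_P$ has $b\tau/D^2\ge D^{10}\tau$ bits. By counting descriptions, the probability of a flawless outcome with an escape is at most $1/D$. The heads thus escape with probability at most $2/D$.

Now suppose that they do not escape. Let $f_e(y)$ be the number of children whose range on tape $e$ contains the real point $y$. Then
$$\operatorname{ov}(P)=\sum_e\int\max\{f_e(y)-1,0\}\,dy.$$
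Let $U_e$ be the union of those $K_e(u)$ that are longer than $\tau$. We have $f_e\ge2$ on $U_e$, so $|U_1|+|U_2|\le\operatorname{ov}(P)$. Let $U_e^+$ consist of the points within $\tau$ of $U_e$ or within $r+2\tau$ of $x_e(t_{u^*})$. Each component of $U_e$ is longer than $\tau$, and $\tau\le r$, so
$$|U_e^+|\le3|U_e|+6r.$$

For every child $I=[t_u,t_{u+1}]$ with $u\ge b/D$, there is a tape $e$ with $R_e(I)\subseteq U_e^+$. If $u<u^*$, this holds because $u$ is not narrow. If $u\ge u^*$, it holds because the heads do not escape. The earlier children have total length $r$. Consequently,
$$\sum_{I\text{ child of }P}J(I)\le r+\sum_e\int_{U_e^+}f_e\le r+\sum_e|U_e^+|+\operatorname{ov}(P)\le4\operatorname{ov}(P)+13r.$$

If the heads escape, the left side is still at most $L$. Its expectation is therefore at most $4\,\mathbb E[\operatorname{ov}(P)]+15L/D$. Summing over all $P$ of levels $2,\dots,D+1$ and using (1) gives $8N+15N$. ■

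**Proof of Theorem 8** Suppose that the error probability is below $1/(DN)$. By Lemma 11, some $j\in\{1,\dots,D\}$ has $\mathbb E[J_j]\le23N/D$. Lemma 10 then gives
$$D\le O(\log D)\,(1+w/D),$$
so $w=\Omega(D^2/\log D)$. This contradicts the assumed width if $\delta$ is small enough. For the last assertion, take the largest $D$ with $3N\le n$. Then $D=\Theta(\log n/\log\log n)$. ■

The proof is unchanged if the transition function varies with time in a fixed way. By fixing the coin tosses, the error bound therefore also holds for probabilistic agents.

**Theorem 12** *For every fixed $k\ge3$, $w_k(M_{k+1},n)=\Omega(\log n/\log\log n)$.*

**Proof** The slow stack and the probe play no part in the proof of Lemma 9, so delete them and take $h=k+1$. Choose the largest $D$ with $3N\le n$. An imitator makes no errors, and we may assume that its width $w$ is at most $D^2$.

As the hint for $I$, give the state and, on each tape, the location and content of $R_e(I^-)\cap R_e(I)$ at the start of $I$. The other cells scanned during $I$ are unchanged from the view. The lengths of these intersections, summed over the tapes and the children of $P$, are at most $\operatorname{ov}(P)$. By (1), the hints have total length $O(wN)$. Lemma 9 gives $w=\Omega(D)$. ■

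## 5. Upper Bounds

Fix an agent $M$ with $h$ tapes. Constants in this section may depend on $M$. Put $B:=27$, $H:=\lceil\log_Bn\rceil$ and $c:=7h$. Both simulations keep the tapes of $M$ in the same hierarchy of registers, and differ in how the registers are moved.

A *page* of level $j$ consists of the cells $aB^j,\dots,(a+1)B^j-1$ of a tape, where the integer $a$ is its number. A *period* of level $j$ consists of $B^j$ cycles, starting at a time divisible by $B^j$. At the start of such a period, seven pages of level $j$ on each tape are *wanted*: the page containing the head of $M$, and three on either side.

Each level $j\in\{0,\dots,H\}$ has seven *registers* of $B^j$ symbols for each tape, so $c$ in all. Page $a$ is assigned to register $a\bmod7$ of its tape. Initially the registers hold the wanted pages, which are blank.

From one period to the next, at most one page on each tape stops being wanted, and its replacement is assigned to the same register. The *job* of the new period makes each such replacement by two exchanges. The first exchanges the register with the part of a level-$(j+1)$ register that corresponds to the old page, and so returns that page. The second exchanges it with the part that corresponds to the new page, and so fetches that page. Registers of level $j$ that the job does not affect are *stable* for that period. Level $H$ has a single period and no job.

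**Lemma 13** *Suppose that each job is done within its period. Then a job of level $j$ accesses only stable registers of level $j+1$, and the current symbol of each cell in a held page is in the lowest-level register that holds the cell. The cells scanned by $M$ are in stable registers of level 0.*

**Proof** Consider a period of level $j+1$ that starts with a head of $M$ at $x$. The stable registers of that level hold the head's page and two pages on either side, and hence every cell within $2B^{j+1}$ of $x$. Any page held at level $j$ during this period was wanted when the head was within $B^{j+1}$ of $x$. It therefore lies within $B^{j+1}+4B^j\le2B^{j+1}$ of $x$, inside a stable page of level $j+1$.

In particular, no part of a page that is being returned or fetched is held at a lower level. Each exchange thus preserves the assertion about current symbols. At level 0, the page containing the head is stable. ■

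The jobs are scheduled from the top down. The *program* of level $j$ performs the jobs of all levels from $j$ upward. It manipulates *atoms* of $B^j$ symbols, so that a register of level $j$ is one atom. Its instructions are grouped into *runs*, and each run has a *weight* that is at least its length.

The program of level $H$ is empty. The program of level $j$ is built from that of level $j+1$, which we call its *guest*. Each guest atom is split into $B$ atoms, and each guest instruction into $B$ instructions. We will assign a *price* to each split instruction. The $c$ registers of level $j$ are added, and form the *pile*. A period of level $j$ has three stages:

1. Do the job, with the guest suspended.
2. Continue the current period of the guest, until the price of the instructions executed reaches a fixed *quota* or none remain.
3. Return the pile to a standard position.

If each guest period has total price at most $B$ quotas, the guest finishes on time. An exchange in stage 1 only changes part of a stable guest register, wherever the guest has put that part. The guest moves atoms without inspecting them, so it is not disturbed, and Lemma 13 applies. At the start of each cycle, one step of $M$ is performed on the registers of level 0.

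By stage 3 and downward induction, the initial head positions and the instructions of a period are determined by the time and by the current jobs at that level and above. A job has a description of bounded length, since page numbers matter only modulo $7B$. The control therefore needs to store only the time, the current jobs, and the state and head positions of $M$. This takes $O(\log n)$ bits.

**Theorem 14** *For every agent $M$, $w_3(M,n)=O(\log n)$.*

We use the three tapes as stacks, in the manner of the Tower of Hanoi. While the guest transfers data between two stacks, the pile rests on the third.

**Proof** An instruction moves the top atom of one stack to another stack. Performed symbol by symbol, this reverses the atom, so a guest instruction is exactly $B$ identical instructions on split atoms. A run consists of $q$ identical instructions and has weight $q+c$. The standard position of the pile is on top of stack 1, in a fixed order and orientation. We maintain two invariants, for a suitable constant $K$:

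- every stable register of level $j$ is always among the top $c+1$ atoms of a stack;
- every period of level $j$ has weight at most $\sigma_j:=K(H-j)$.

A *hop* moves the pile to another stack, and is a run of weight $2c$. Before executing a guest run, or the remainder of one, hop the pile if necessary to the stack that the run does not use. Price each split instruction at 1, and add $3c$ for the first instruction of each guest run. Any consecutive stretch of split instructions can then be executed with weight at most its price plus $3c$.

A guest run of original length $q$ has price $Bq+3c\le B(q+c)$. So the quota $\sigma_{j+1}$ suffices, and stage 2 has weight at most $\sigma_{j+1}+O(1)$.

For an exchange, the required part of a guest register lies at depth at most $B(c+1)$, not counting the pile. Move the atoms above it to a second stack, with the pile on the third. Exchange it with the required register, preserving the orientation of each position, and move the covering atoms back.

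The exchange itself involves only $c+1$ atoms at the tops of the stacks. These can be put in any arrangement with a bounded number of instructions. Indeed, any sequence of them can be built on one stack by shuttling the remaining atoms between the other two. Each atom is delivered directly or by way of the other stack, according to the orientation wanted. Since instructions are reversible, any arrangement can be reached from any other.

This preserves the first invariant and shows that stages 1 and 3 have weight $O(1)$. The second invariant follows if $K$ is large enough. At level 0, a cycle takes $O(H)$ moves of single symbols, and Lemma 4 gives width $O(\log n)$. ■

**Theorem 15** *For every agent $M$, $w_2(M,n)=O(\log^2n)$.*

With two tapes there is no resting place during a copy. The pile is instead passed back and forth between the tapes, through gaps left for the purpose. We space the gaps so that each level increases the inherited work by a factor of only $1+O(1/H)$.

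**Proof** Regard the heads as standing between atoms. There are two kinds of run. A *walk* of length $q$ moves one head $q$ atoms in one direction. A *sweep* of length $q$ moves both heads $q$ atoms to the right, interchanging the atoms that they pass. Put $g:=\max\{H,c\}$ and $K:=c+16$. A walk has weight $q+Kg$, and a sweep has weight $gq+Kg$.

To obtain the tapes of level $j$, split the guest's atoms and insert a *station* of $c$ extra atoms after every $g$ atoms. A guest head at an insertion point is represented at the left end of the station. The pile occupies one station, and the contents of the other stations are irrelevant. Its standard position is the station nearest to head 1, with ties broken by a fixed rule. We maintain the invariant that every stable register of level $j$ is within $5g$ atoms of the head on its tape.

A *hop* transfers the pile to the station nearest to the other head. It consists of two walks to the left ends of the two stations, a sweep of length $c$, and two walks back. Its weight is at most $5Kg+(c+14)g$. It preserves the invariant, and leaves the pile within $3g$ of its new head.

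To execute a guest walk of split length $q$, first hop if the pile is on the tape of the moving head. The walk passes at most $q/g+1$ stations. The total weight is at most
$$q(1+c/g)+9Kg.$$

To execute a guest sweep of split length $q$, cut it at the insertion points of both tapes. This gives at most $2q/g+3$ pieces, each of length at most $g$. Before each piece, hop, and then walk across any station at which a head stands. The pile stays within $3g+c+g\le5g$ of its head. A piece of length $q'$ has total weight at most $gq'+9Kg$, so the whole sweep has weight at most
$$gq(1+18K/g)+27Kg.$$

Let $\rho:=1+18K/g$. Price each split unit of a walk at $\rho$ and each split unit of a sweep at $\rho g$, and add $27Kg$ for the first unit of each guest run. Any consecutive stretch can be executed with weight at most its price plus $27Kg$. Since $B=27$, the price of a guest run is at most $B\rho$ times its original weight. Thus, if guest periods have weight at most $\sigma_{j+1}$, the quota $\rho\sigma_{j+1}$ suffices. Stage 2 then has weight at most $\rho\sigma_{j+1}+O(g)$.

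For an exchange, the required part of a guest register is within $O(g)$ atoms of the head on its tape. Walk that head to it, after hopping the pile to the other tape if necessary. Walk the other head to the required register, sweep one atom, and walk both heads back. This has weight $O(g)$ and preserves the invariant. Stage 3 takes at most two hops. Hence
$$\sigma_j\le\rho\,\sigma_{j+1}+O(g),\qquad\sigma_H=0.$$
As $\rho^H\le e^{18K}$, we obtain $\sigma_0=O(gH)=O(\log^2n)$. Lemma 4 completes the proof. ■

## 6. Consequences for Value and Speed

Define a computable environment $\mu$ as follows. For $D=2,3,\dots$ in turn, it presents $N^2$ independent episodes of order $D$ with three fast stacks. It pays reward 1 as long as all earlier actions have been correct, and 0 afterwards.

**Corollary 16** *Let $\gamma(t):=1/(t(t+1))$, and let $\varepsilon\to0$.*

1. *For every agent $M$, there is a three-tape agent $T$ of size $(1/\varepsilon)^{O(1)}$ with $|V_T^\nu-V_M^\nu|\le\varepsilon$ in every environment $\nu$. In particular, $|\mathcal I(T)-\mathcal I(M)|\le\varepsilon$.*
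2. *The agent $M_4$ has value 1 in $\mu$. The least size of a two-tape agent with value at least $1-\varepsilon$ in $\mu$ is $\exp\big((\log(1/\varepsilon))^{2+o(1)}\big)$.*

**Proof** Imitation for $n$ cycles changes any value by at most $\sum_{t>n}\gamma(t)=1/(n+1)$. With $n=\lceil1/\varepsilon\rceil$, Theorems 14 and 15 give the first part and the upper bound in the second. The agent $M_4$ never errs, so its value is 1.

The episodes of order $D$ end by cycle $4N^3$. Theorem 8 applies from every configuration, so a two-tape agent of width at most $\delta D^2/\log D$ survives them with probability at most
$$\big(1-1/(DN)\big)^{N^2}\le1/2.$$
It then loses value at least $1/(2(4N^3+1))$. Take the largest $D$ for which this loss exceeds $\varepsilon$. Then $D=\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and the lower bound follows. ■

The agents of Section 5 depend on the horizon. The separation between two and three tapes also holds for fixed machines that run forever.

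**Corollary 17** *Every two-tape Turing machine that simulates $M_4$ on-line has delay $\Omega(\log^2n/(\log\log n)^3)$. For every agent $M$, there is a three-tape Turing machine that simulates $M$ on-line with delay $O(\log n\,(\log\log n)^2)$.*

**Proof** The first statement follows from Lemma 4 and Theorem 8.

For the second, run the construction of Theorem 14, and increase $H$ by one at time $B^H$. At that moment all levels are at period boundaries. The registers of the new top level are blank, and may be regarded as having been under the other piles on stack 1 from the start. It remains to generate the instructions quickly.

Give each level a controller that produces its next instruction on request. It stores a price counter of $O(\log H)$ bits and a bounded amount of other data: its job and stage, its progress through the current guest instruction or bounded routine, and the positions and orientations of its own and its guest's registers.

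A controller makes one request to its guest for every $B$ split instructions, and remembers when the guest's period is exhausted. In one cycle, level $j$ therefore receives at most $\sigma_0/B^j+O(1)$ requests. This is $O(H)$ requests in all. With the controllers stored consecutively, each request takes $O(\log H)$ steps on a multitape machine. New jobs and quotas can be computed in $O(H\log H)$ steps, by passing over the controllers and the base-$B$ digits of the time and of the head positions of $M$.

A cycle is thus a multitape computation of $O(H\log H)$ steps on the control data and the top $O(H)$ symbols of each stack. The three-tape machine keeps the control data above stack 1. It gathers these symbols, performs the computation on spare tracks, and redistributes the result. By Hennie and Stearns (1966), a multitape computation of $t$ steps takes $O(t\log t)$ steps on two tapes. The cycle therefore takes $O(H\log^2H)$ steps. ■

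## 7. Conclusion

We have determined the width that compensates a real-time agent for its missing tapes, up to powers of $\log\log n$. It is $(\log n)^{2+o(1)}$ when two tapes remain, and $(\log n)^{1+o(1)}$ when any larger fixed number remain. With three tapes, one head can stay with the urgent data while the other two reorganize memory. This advantage appears only when the environment keeps running during the reorganization, which is the feature that Gavane's measure was designed to capture.

The exact powers of $\log\log n$ remain open. Also, our lower bounds concern imitation and the value in a specific environment. They do not imply the same bounds for matching the single number $\mathcal I(M)$, since an agent may offset a loss in one environment by a gain in another.
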